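\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\def\mH{\mathcal{H}}
\def\mI{\mathcal{I}}
\def\mL{\mathcal{L}}
\def\mT{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the error bound for separated Ritz values\\ in the inexact Lanczos process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Deng, Liu, and Xu for well-separated Ritz values in the operator Lanczos process. As in their analysis, a bounded self-adjoint operator is applied with an error of at most $\eta$ per step, and the other operations are exact. The existing proof relies on Paige's estimate for the norm of a Ritz vector, which involves the Ritz pairs of all earlier steps. We instead follow the partial sums of a single Ritz vector, using one three-term recurrence and the Cauchy--Schwarz inequality. The argument also lowers the separation required after $k$ steps from $\sqrt2\,k^{5/2}\eta$ to $2k^2\eta$, and the constant in the bound from $5/2$ to $2$.
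\end{abstract}

\section{Introduction}\label{sec:intro}
Parlett's survey of the symmetric Lanczos algorithm \cite{par} carries a warning in its abstract:

\bigskip

\textit{When the Lanczos algorithm is implemented in a computer the user discovers an unpleasant fact.}

\bigskip

The fact in question is that the computed basis, orthonormal in theory, can lose its orthogonality completely within a few dozen steps. The usual stopping test nevertheless remains reliable for a Ritz value that is separated from the others. Deng, Liu, and Xu \cite{dlx} base their method for operator pseudospectra on a theorem to this effect. Suppose that $k$ Lanczos steps are run on a bounded self-adjoint operator $\mT$, each application of $\mT$ being in error by at most $\eta>0$ and all other operations being exact. Let $\mu$ be an eigenvalue of the resulting tridiagonal matrix $H_k$, with unit eigenvector $y$, and let $g$ be its distance to the other eigenvalues. For the operators arising in their method, their main theorem \cite[Theorem 4.6]{dlx} states that
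\begin{align}
g\ge\sqrt2\,k^{5/2}\eta
\quad\Longrightarrow\quad
\dist(\mu,\sigma(\mT))<\frac52\left(\beta_{k+1}|y_k|+\sqrt{k}\,\eta\right), \label{target}
\end{align}
where $\beta_{k+1}$ is the last normalization coefficient.

The expression in parentheses bounds the residual of the Ritz vector, and this is easy to see. The difficulty is to show that the Ritz vector, a combination of possibly dependent vectors, is not short. For this, \cite{dlx} refers to Paige \cite[\S 3]{pai80}; see also the survey \cite{meu}. Paige's argument has four stages: (1) A commutator identity is derived for the strictly upper triangular part of the Gram matrix. (2) This identity gives the loss of orthogonality against each Ritz vector of each earlier step. (3) The norm of the current Ritz vector is expanded as a double sum over all those Ritz pairs, with denominators that are differences of Ritz values from different steps. (4) These denominators are controlled by a product formula for eigenvector components and by Cauchy interlacing. We know of no other route to \eqref{target} in the literature.

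Chen \cite{che} has recently simplified much of the finite precision theory. Building on Paige's augmentation \cite{pai10}, he constructs a backward model of the kind introduced by Greenbaum \cite{gre} and uses it to localize the Ritz values. Bounds obtained from this model need no separation, but they do not give \eqref{target}. Polynomial factors in $k$ are suppressed in \cite{che}, and the explicit a priori version due to Knyazev \cite[Proposition 3.2 and Theorem 4.3]{kny} has a term of order $k^3\eta$ in place of $\sqrt k\,\eta$. Some such loss is unavoidable without separation; see Section~\ref{sec:need}.

In this paper, we prove \eqref{target} by adding up the Ritz vector one term at a time. The ratio of the squared norm of a partial sum to the squared norm of its coefficients starts at $1$, and we show that each new term changes it by $O(k\eta/g)$. This has three benefits: (1) Only the eigenpair $(\mu,y)$ and the gap $g$ are used. The earlier Ritz pairs, the product formula, and interlacing all disappear, and no Gram matrix or enlarged space is formed. (2) The proof is complete in about a page and borrows no lemma from \cite{dlx} or \cite{pai80}. (3) The result is stronger, since $g\ge 2k^2\eta$ suffices and $5/2$ can be replaced by $2$. The reduction to the norm of the Ritz vector is Paige's, and Lemma~\ref{lem:overlap} is a vector form of his commutator identity. The ingredient that we believe to be new is Lemma~\ref{lem:drift}, which replaces stages (2)--(4).

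Throughout, $\mH$ is a real or complex Hilbert space, $\mT$ is a bounded self-adjoint operator on $\mH$ with spectrum $\sigma(\mT)$, and $\mI$ is the identity. We write $(u,v)=\Re\langle u,v\rangle$. This is a real inner product that induces the norm of $\mH$ and satisfies $(\mT u,v)=(u,\mT v)$, so the complex case needs no separate treatment. For $x\in\mathbb{R}^k$, $\|x\|$ is the Euclidean norm and $x_{1:t}$ is the vector of the first $t$ entries. The only fact about $\sigma(\mT)$ that we use is the standard consequence of the spectral theorem
\begin{align}
\dist(\mu,\sigma(\mT))\,\|v\|\le\|(\mT-\mu\mI)v\|,\qquad \mu\in\mathbb{R},\ v\in\mH. \label{spectral}
\end{align}

Section~\ref{sec:lanczos} describes the process, and Section~\ref{sec:error} contains the proof. Section~\ref{sec:extensions} allows errors in the other operations and shows that separation cannot be dropped. We conclude in Section~\ref{sec:closing}.

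\section{The inexact operator Lanczos process}\label{sec:lanczos}
Algorithm~\ref{alg:lanczos} is the process analyzed in \cite{dlx}. The errors $f_t$ in line~2 are arbitrary apart from the bound on their norms.

\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Lanczos process with inexact application of the operator}\label{alg:lanczos}
\begin{algorithmic}[1]
\REQUIRE{$\mT$, a unit vector $u_1\in\mH$, $u_0=0$, $\beta_1=0$}
\FOR{$t=1,\dots,k$}
\STATE{$\hat w_t=\mT u_t-f_t$, where $\|f_t\|\le\eta$}
\STATE{$p_t=\hat w_t-\beta_tu_{t-1}$, \quad $\alpha_t=(u_t,p_t)$, \quad $q_t=p_t-\alpha_tu_t$}
\STATE{$\beta_{t+1}=\|q_t\|$, \quad $u_{t+1}=q_t/\beta_{t+1}$}
\ENDFOR
\ENSURE{$\beta_{k+1}$ and the symmetric tridiagonal matrix $H_k\in\mathbb{R}^{k\times k}$ with diagonal $\alpha_1,\dots,\alpha_k$ and off-diagonal $\beta_2,\dots,\beta_k$}
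\end{algorithmic}
\end{algorithm}

That the process reaches step $k$ means $\beta_2,\dots,\beta_k>0$. We allow $\beta_{k+1}=0$, in which case we set $u_{k+1}=0$. Since $(u_t,q_t)=\alpha_t-\alpha_t=0$, the algorithm gives, for $1\le t\le k$,
\begin{subequations}
\begin{gather}
\mT u_t=\beta_tu_{t-1}+\alpha_tu_t+\beta_{t+1}u_{t+1}+f_t,\qquad \|f_t\|\le\eta, \label{rec}\\
\|u_t\|=1,\qquad (u_t,u_{t+1})=0. \label{local}
\end{gather}
\end{subequations}
Nothing is assumed about $(u_i,u_t)$ for $|i-t|\ge2$.

In \cite{dlx}, the operator is $\mT(z)=(z\mI-\mL)^{-*}(z\mI-\mL)^{-1}$, where $\mL$ is a closed operator and $z\notin\sigma(\mL)$. With $\xi=\|\mT(z)\|$ and the machine epsilon $\epsilon_m$, the error in applying $\mT(z)$ to $u_t$ is measured there by a factor $\zeta(u_t)>0$ such that $\|\mT(z)u_t-\hat w_t\|\le\zeta(u_t)\xi^{3/2}\epsilon_m$. Their setting is therefore Algorithm~\ref{alg:lanczos} with
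\begin{align}
\eta=\zeta^{(k)}\xi^{3/2}\epsilon_m,\qquad \zeta^{(k)}=\max_{1\le t\le k}\zeta(u_t). \label{eta}
\end{align}
Their theorem is stated in terms of $\zeta^{(k)}$, so no estimate of its size is needed.

\section{Error analysis}\label{sec:error}
Fix an eigenvalue $\mu$ of $H_k$ and a real unit eigenvector $y$, and put $A=H_k-\mu I$, so that $Ay=0$. We have $y_1\ne0$, since otherwise the rows of $Ay=0$ would force $y_2,\dots,y_k$ to vanish in turn. In particular, $\mu$ is simple. Let $g>0$ be its distance to the other eigenvalues of $H_k$, with $g=\infty$ if $k=1$.

\subsection{Partial sums of the Ritz vector}\label{sec:partial}
For $1\le t\le k$, define
\begin{align*}
v_t=\sum_{i=1}^{t}y_iu_i,\qquad a_t=(v_{t-1},u_t),
\end{align*}
with the conventions $v_0=0$ and $a_0=y_0=y_{k+1}=0$. Thus $v_k$ is the Ritz vector, and the vector $a=(a_1,\dots,a_k)^T$ has $a_1=0$. Summing $\|v_t\|^2-\|v_{t-1}\|^2=y_t^2+2y_ta_t$ over $t$ gives
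\begin{align}
\|v_k\|^2=1+2y^Ta. \label{norm}
\end{align}
Next, multiply \eqref{rec} by $y_t$ and use $(\alpha_t-\mu)y_t=-\beta_ty_{t-1}-\beta_{t+1}y_{t+1}$ to get
\begin{align*}
y_t(\mT-\mu\mI)u_t=\beta_{t+1}(y_tu_{t+1}-y_{t+1}u_t)-\beta_t(y_{t-1}u_t-y_tu_{t-1})+y_tf_t.
\end{align*}
This telescopes, as in the Christoffel--Darboux formula, to
\begin{align}
(\mT-\mu\mI)v_t=\beta_{t+1}(y_tu_{t+1}-y_{t+1}u_t)+\sum_{i=1}^{t}y_if_i,\qquad 0\le t\le k. \label{resid}
\end{align}

By \eqref{norm}, our task is to bound $y^Ta$. The first lemma says that $a$ nearly satisfies the same recurrence as $y$. It is Paige's identity \cite{pai76,pai80} for the inner products $(u_i,u_t)$, which also underlies Simon's partial reorthogonalization \cite{sim}, summed against $y$. We derive it directly.

\begin{lemma}\label{lem:overlap}
The vector $d=Aa$ satisfies $\|d_{1:t}\|\le\sqrt2\,t\eta\,\|y_{1:t}\|$ for $1\le t\le k-1$.
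\end{lemma}

\begin{proof}
Let $1\le t\le k-1$. By \eqref{local}, $(v_{t-1},u_{t+1})=a_{t+1}$ and $(v_{t-1},u_{t-1})=a_{t-1}+y_{t-1}$. Hence \eqref{resid} and \eqref{rec} give, respectively,
\begin{align*}
\big((\mT-\mu\mI)v_{t-1},u_t\big)&=\beta_ty_{t-1}+\sum_{i<t}y_i(f_i,u_t),\\
\big(v_{t-1},(\mT-\mu\mI)u_t\big)&=\beta_t(a_{t-1}+y_{t-1})+(\alpha_t-\mu)a_t+\beta_{t+1}a_{t+1}+\sum_{i<t}y_i(u_i,f_t).
\end{align*}
The left-hand sides are equal, so
\begin{align}
d_t=\sum_{i<t}y_i\big[(f_i,u_t)-(u_i,f_t)\big]. \label{dt}
\end{align}
Each bracket is at most $2\eta$ in modulus. By Cauchy--Schwarz, $d_s^2\le4\eta^2(s-1)\|y_{1:t}\|^2$ for $s\le t$, and summing over $s$ gives $\|d_{1:t}\|^2\le2t(t-1)\eta^2\|y_{1:t}\|^2$.
\end{proof}

\subsection{An inequality for tridiagonal matrices}\label{sec:drift}
The gap lets $Aa$ control the part of $a$ orthogonal to $y$, whereas we need the part along $y$. The second lemma recovers that part from the initial condition $a_1=0$, one entry at a time. Its test vectors $h$ are the weighted Helmert contrasts of statistics \cite{lan}.

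\begin{lemma}\label{lem:drift}
Let $A\in\mathbb{R}^{k\times k}$ be symmetric and tridiagonal, and let $y$ be a real unit vector with $Ay=0$ and $y_1\neq0$. Suppose that the other $k-1$ eigenvalues of $A$ have modulus at least $g>0$. Then for every $a\in\mathbb{R}^k$ with $a_1=0$,
\begin{align*}
|y^Ta|\le\frac1g\sum_{t=1}^{k-1}\frac{\|d_{1:t}\|}{\|y_{1:t}\|},\qquad\text{where } d=Aa.
\end{align*}
\end{lemma}

\begin{proof}
Put $m_t=\|y_{1:t}\|^2>0$ and $\rho_t=y_{1:t}^Ta_{1:t}/m_t$. Since $\rho_1=0$ and $\rho_k=y^Ta$, it suffices to show that
\begin{align}
|\rho_t-\rho_{t+1}|\le\frac{\|d_{1:t}\|}{g\sqrt{m_t}},\qquad 1\le t\le k-1. \label{step}
\end{align}
The definitions give $m_{t+1}(\rho_t-\rho_{t+1})=y_{t+1}(y_{t+1}\rho_t-a_{t+1})$, so we may assume $y_{t+1}\ne0$. In blocks of sizes $t$, $1$, and $k-t-1$, let
\begin{align*}
x=\begin{pmatrix}y_{t+1}a_{1:t}-a_{t+1}y_{1:t}\\ 0\\ 0\end{pmatrix},\qquad
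h=\begin{pmatrix}y_{t+1}y_{1:t}\\ -m_t\\ 0\end{pmatrix}.
\end{align*}
Multiplying out, we find
\begin{align*}
h^Ty=0,\qquad \|h\|^2=m_tm_{t+1},\qquad h^Tx=m_tm_{t+1}(\rho_t-\rho_{t+1}).
\end{align*}

The vector $x$ agrees with $y_{t+1}a-a_{t+1}y$ in its first $t+1$ entries and vanishes from entry $t+1$ on. As $A$ is tridiagonal, the first block of $Ax$ is $y_{t+1}d_{1:t}$ and the last block is zero. The equation $y^TAx=0$ then shows that the middle entry is $-y_{1:t}^Td_{1:t}$. Hence
\begin{align*}
\|Ax\|^2\le(y_{t+1}^2+m_t)\|d_{1:t}\|^2=m_{t+1}\|d_{1:t}\|^2.
\end{align*}

Since $h\perp y$, we can write $h=Aw$ with $\|w\|\le\|h\|/g$. Therefore
\begin{align*}
m_tm_{t+1}|\rho_t-\rho_{t+1}|=|w^TAx|\le\frac{\sqrt{m_tm_{t+1}}}{g}\,\sqrt{m_{t+1}}\,\|d_{1:t}\|,
\end{align*}
which is \eqref{step}.
\end{proof}

For the vector $a$ of Section~\ref{sec:partial}, $1+2\rho_t=\|v_t\|^2/\|y_{1:t}\|^2$ is the ratio mentioned in the introduction.

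\subsection{The error bound}\label{sec:bound}
The two lemmas combine to give the main result.

\begin{theorem}\label{thm:main}
Let $\mT$ be bounded and self-adjoint, and suppose that Algorithm~\ref{alg:lanczos} completes $k$ steps with error level $\eta>0$. Let $(\mu,y)$ be an eigenpair of $H_k$ with $y$ a real unit vector, and let $g$ be the distance from $\mu$ to the other eigenvalues of $H_k$. Then the Ritz vector $v_k=\sum_{t=1}^ky_tu_t$ satisfies
\begin{align}
\big|\,\|v_k\|^2-1\,\big|\le\frac{\sqrt2\,k(k-1)\,\eta}{g}. \label{normbound}
\end{align}
If $g\ge2k^2\eta$, then
\begin{align}
\dist(\mu,\sigma(\mT))<2\left(\beta_{k+1}|y_k|+\sqrt k\,\eta\right). \label{errorbound}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{norm} and Lemmas~\ref{lem:overlap} and~\ref{lem:drift},
\begin{align*}
\big|\,\|v_k\|^2-1\,\big|=2|y^Ta|\le\frac2g\sum_{t=1}^{k-1}\sqrt2\,t\eta,
\end{align*}
which is \eqref{normbound}. If $g\ge2k^2\eta$, the right-hand side is at most $1/\sqrt2<3/4$, so $\|v_k\|>1/2$. Taking $t=k$ in \eqref{resid} gives
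\begin{align*}
\|(\mT-\mu\mI)v_k\|\le\beta_{k+1}|y_k|+\eta\sum_{i=1}^k|y_i|\le\beta_{k+1}|y_k|+\sqrt k\,\eta,
\end{align*}
and \eqref{errorbound} follows from \eqref{spectral}.
\end{proof}

In the notation of \cite{dlx}, we obtain their theorem in full.

\begin{corollary}[{\cite[Theorem 4.6]{dlx}}]\label{cor:dlx}
Run Algorithm~\ref{alg:lanczos} on $\mT(z)$, with $\xi$ and $\zeta^{(k)}$ as in \eqref{eta}. Let $\mu_1^{(k)}>\dots>\mu_k^{(k)}$ be the eigenvalues of $H_k$, and let $y_{kj}^{(k)}$ be the last entry of a real unit eigenvector for $\mu_j^{(k)}$. For any $j$ such that
\begin{align*}
\min_{i\ne j}|\mu_j^{(k)}-\mu_i^{(k)}|\ge\sqrt2\,k^{5/2}\zeta^{(k)}\xi^{3/2}\epsilon_m,
\end{align*}
we have
\begin{align*}
\dist\big(\mu_j^{(k)},\sigma(\mT(z))\big)<\frac52\left(\beta_{k+1}|y_{kj}^{(k)}|+\sqrt k\,\zeta^{(k)}\xi^{3/2}\epsilon_m\right).
\end{align*}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eta$ from \eqref{eta}. Its separation condition holds because $\sqrt2\,k^{5/2}\ge2k^2$ for $k\ge2$, and $g=\infty$ for $k=1$.
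\end{proof}

\section{Extensions}\label{sec:extensions}
The proof is now complete. We add two observations on its hypotheses.

\subsection{Errors in the other operations}\label{sec:rounding}
In floating-point arithmetic, \eqref{local} holds only approximately \cite{pai76,che}. This adds two terms to \eqref{dt} and leaves the method unchanged.

\begin{proposition}\label{prop:rounding}
Suppose that \eqref{rec} holds with real $\alpha_t$, with $u_0=0$ and $\beta_1=0$, and with $\beta_2,\dots,\beta_k>0$ and $\beta_{k+1}\ge0$. In place of \eqref{local}, suppose that for some $\nu\in[0,1]$,
\begin{align*}
\big|\,\|u_t\|^2-1\,\big|\le\nu,\qquad \beta_t\nu\le\eta,\qquad \beta_t|(u_{t-1},u_t)|\le\eta,\qquad 1\le t\le k.
\end{align*}
With $\mu$, $y$, and $g$ as in Theorem~\ref{thm:main}, put $\theta=\nu+2(k-1)(k+4)\eta/g$. If $\theta<1$, then
\begin{align*}
\dist(\mu,\sigma(\mT))\le\frac{\beta_{k+1}|y_k|\,\|u_{k+1}\|+\sqrt k\,\eta}{\sqrt{1-\theta}}.
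\end{align*}
\end{proposition}

\begin{proof}
The identity \eqref{resid} uses only \eqref{rec} and remains valid. Put $\omega_t=\beta_t(u_{t-1},u_t)$. The computation in Lemma~\ref{lem:overlap} now gives \eqref{dt} with
\begin{align*}
\beta_t\big(\|u_t\|^2-\|u_{t-1}\|^2\big)y_{t-1}+(\omega_{t+1}-\omega_t)y_t
\end{align*}
added to the right-hand side. The coefficients of $y_{t-1}$ and $y_t$ here are at most $2\eta$ in modulus, and $\|u_i\|\le\sqrt2$ for $i\le k$. Hence $\|d_{1:t}\|\le(2t+4)\eta\|y_{1:t}\|$ for $t<k$, and Lemma~\ref{lem:drift} yields $|y^Ta|\le(k-1)(k+4)\eta/g$. It follows that
\begin{align*}
\|v_k\|^2=\sum_{t=1}^ky_t^2\|u_t\|^2+2y^Ta\ge1-\theta,
\end{align*}
and we finish with \eqref{resid} and \eqref{spectral} as before.
\end{proof}

\subsection{The need for separation}\label{sec:need}
Take $\mH=\mathbb{R}^2$, $\mT=\mI$, and $k$ even. Starting from a unit vector $u_1$, obtain each of $u_2,\dots,u_k$ by rotating its predecessor counterclockwise through a right angle. Set
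\begin{align*}
\beta_t=\eta\min(t-1,\,k+1-t),\qquad f_t=-\beta_tu_{t-1}-\beta_{t+1}u_{t+1},
\end{align*}
so that $\beta_1=\beta_{k+1}=0$. Since $u_{t+1}=-u_{t-1}$ for $1<t<k$, we have $\|f_t\|=|\beta_{t+1}-\beta_t|=\eta$ for $1\le t\le k$. With these errors, Algorithm~\ref{alg:lanczos} produces exactly these $u_t$ and $\beta_t$, together with $\alpha_t=1$.

The Rayleigh quotient of $H_k$ at the sum of the two middle coordinate vectors is $1+k\eta/2$. The largest Ritz value is therefore at distance at least $k\eta/2$ from $\sigma(\mT)=\{1\}$, although $\beta_{k+1}=0$. For $k>25$ this violates the conclusion of \eqref{target}. More generally, a bound that holds for every run of Algorithm~\ref{alg:lanczos} with no separation assumption cannot have an error term of smaller order than $k\eta$.

\section{Conclusion}\label{sec:closing}
The error bound of Deng, Liu, and Xu for separated Ritz values follows from two elementary facts. The overlaps between the partial sums of a Ritz vector and the next Lanczos vectors nearly satisfy the eigenvector recurrence, and a vector that nearly satisfies this recurrence and starts at zero is nearly orthogonal to an isolated eigenvector. In their error model, this gives the bound with constant $2$ whenever the separation is at least $2k^2\eta$. We do not claim that the exponent $2$ is optimal.

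\end{document}
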